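# A critical forgetting factor for online graph topology inference with partial-derivative sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear interactions in a network can be inferred by regressing each node on the others and penalizing the partial derivatives of the fitted function. The online kernel algorithm studied by Moscu, Borsoi, Richard and Bermudez estimates the norms of these derivatives with a forgetting factor $\alpha$, and its existing analysis treats the estimates as exact. We ask whether $\alpha$ affects the graph that is learned. We first prove that the algorithm minimizes a convex cost different from the nominal one. We then show that, in the limit of small step-sizes and rich dictionaries, sparsity is lost abruptly at a critical value of $\alpha$. For white Gaussian inputs, regression functions bounded by $b$ and a regularization parameter $\eta<b\sqrt{\pi/2}$, this value is

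$$\alpha_c=\left(\frac{\pi b^2-2\eta^2}{\pi b^2+2\eta^2}\right)^2 .$$

For $\alpha\ge\alpha_c$, a node receives $O(b^2/\eta^2)$ neighbors, whatever the size of the network. For $\alpha<\alpha_c$, altering a one-neighbor model on an arbitrarily rare event can cause every node to be selected. For weakly correlated inputs, we locate the transition up to explicit factors.

**Index Terms:** convergence analysis, forgetting factor, nonlinear topology inference, partial derivative sparsity, phase transition.

## I. Introduction

The graphs behind brain recordings, gene expression levels or market prices usually have to be estimated from signals measured at the nodes. Moscu, Borsoi, Richard and Bermudez [1] analyze an online method for this task, introduced in [2]. Each node fits a kernel model of its own signal as a function of the other signals. The $L^2$ norms of the partial derivatives of this model serve both as a sparsity penalty and as edge statistics. They are computed from covariance estimates updated with a forgetting factor $\alpha$.

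The analysis in [1] replaces these estimates by their means, so that $\alpha$ disappears from it. For fixed $\alpha$, however, the estimates never stop fluctuating, and they enter the algorithm under a square root. This raises a question: *does the forgetting factor change the learned graph, and how much memory is needed to keep that graph sparse?*

We answer it with an exact threshold. The underlying mechanism is as follows. A link that acts only on an event of probability $p$ improves the fit by an amount of order $p$. The nominal penalty charges it an amount of order $\sqrt p$, and so rejects it when $p$ is small. With forgetting, the charge is only of order $p$, and the outcome depends on the constants. The critical memory $1/(1-\alpha_c)$ turns out to be about $\pi b^2/(8\eta^2)$ for small $\eta$, independently of the number of nodes.

### A. Prior works

The partial-derivative penalty is due to Rosasco *et al.* [3], who established consistency properties of the batch estimator. Structured variants appear in [4], and selection by thresholding derivative norms is studied in [5]. For the linear Lasso, bounds on the number of selected variables in terms of the largest design eigenvalue are classical [6]. Theorem 2 extends such a bound to arbitrary nonlinear functions.

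Exponential windows are common in online topology inference, where they normally weight the data-fitting term [7]. Moving averages inside a nonlinear function are treated in [8] with a memory that grows over time. Closest to Theorem 1 is the work of Levy *et al.* [9]. They observe that mini-batch methods for robust optimization minimize a surrogate cost, and they bound its bias. We use this viewpoint together with the delay argument of [10]. A bound on the bias does not determine the support of the minimizer, which is our subject.

For $\alpha=0$ and indicator functions of regular sets, our penalty becomes the sum of the geometric influences of Keller, Mossel and Sen [11]. Their theorem on dependence on few coordinates is approximate and has an exponential bound. Ours concerns minimizers, is exact, and has a quadratic bound. The example in Section V-B is familiar from their work.

Several tools are borrowed. Norms such as (2) below are understood up to constant factors [12], whereas we need exact constants. Lemma 2(a) is standard in Stein's method [13], and the use of diagonal dominance in Lemma 4 is familiar from neighborhood selection [14]. Section IV-E combines Shapley averaging of the Hoeffding decomposition [15] with a greedy construction in the spirit of [16]. We know of no earlier result on a critical forgetting factor for sparsity.

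### B. Notations and definitions

Boldface letters denote vectors and matrices, and calligraphic letters denote sets. The network has $N+1$ nodes. We work at node $n=N+1$, with input $\mathbf y=(y_1,\dots,y_N)^\top$, and write $\partial_m=\partial/\partial y_m$.

The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to the law of $\mathbf y$. The Sobolev space $\mathcal W$ consists of the functions in $L^2$ whose weak gradient is in $L^2$. Conditional expectation given $(y_j)_{j\in\mathcal U}$ is denoted by $\mathbb E_{\mathcal U}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For $0\le\alpha<1$, we set

$$\beta=\sqrt\alpha,\qquad c_\alpha=\frac{\sqrt{1-\alpha}}{1-\beta}=\frac{1+\beta}{\sqrt{1-\alpha}} .$$

### C. Paper outline

Section II introduces a family of costs indexed by $\alpha$. Section III shows that the online algorithm minimizes them. Section IV establishes the transition. Section V gives two examples, and Section VI concludes.

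## II. Local problem formulation

The signal at node $n$ is modeled as

$$y_n(i)=f^*(\mathbf y(i))+\varrho_n(i),\qquad f^*(\mathbf y)=\mathbb E\{y_n\mid\mathbf y\}.\tag{1}$$

We use the following assumptions.

- **A1)** The pairs $(\mathbf y(i),y_n(i))$ are i.i.d. The input is zero-mean Gaussian with nonsingular covariance $\mathbf R_y$, and $\mathbb E\,y_n^2<\infty$.
- **A2)** The kernel is $\kappa(\mathbf y,\mathbf c)=\exp(-\|\mathbf y-\mathbf c\|^2/2\sigma^2)$. The dictionary $\mathcal D$ is a finite set of centers fixed in advance.
- **A3)** $|f^*|\le b$.

Assumption A3 is needed only from Section IV-B onward. The noise may be unbounded.

Up to an additive constant, the nominal cost of [1] is $\frac12\|f-f^*\|_2^2+\eta\sum_m\|\partial_mf\|_2$, with $\eta>0$. We embed it in a family of costs. Let $\mathbf x_0,\mathbf x_1,\dots$ be independent copies of $\mathbf y$. For $g\in L^2$ and $0\le\alpha<1$, define

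$$X(g)=\Big((1-\alpha)\sum_{k\ge0}\alpha^kg(\mathbf x_k)^2\Big)^{1/2},\qquad [g]_\alpha=\mathbb E\,X(g),\tag{2}$$

and let $[g]_1=\|g\|_2$. These are norms, and $[g]_0=\|g\|_1$. Jensen's inequality and subadditivity of the square root give, for $\alpha<1$,

$$\|g\|_1\le[g]_\alpha\le\|g\|_2,\qquad [g]_\alpha\le c_\alpha\|g\|_1 .\tag{3}$$

The last inequality is strict if $g\neq0$ and $\alpha>0$, because two terms of the sum in (2) are then nonzero with positive probability. Separating the first term gives

$$X(g)^2=(1-\alpha)g(\mathbf x_0)^2+\alpha X'^2,\tag{4}$$

where $X'$ has the law of $X(g)$ and is independent of $\mathbf x_0$.

Minimizers need not lie in $\mathcal W$, so we extend the penalty to $L^2$. Let $P_tf(\mathbf y)=\mathbb E f(e^{-t}\mathbf y+\sqrt{1-e^{-2t}}\,\mathbf x_0)$ be the Ornstein–Uhlenbeck semigroup. For $t>0$ it maps $L^2$ boundedly into $\mathcal W$, and $\partial_mP_t=e^{-t}P_t\partial_m$ on $\mathcal W$. By Jensen's inequality, neither $P_t$ nor $\mathbb E_{\mathcal U}$ increases $[\cdot]_\alpha$. We may therefore define

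$$\Omega_m(f)=\lim_{t\downarrow0}[\partial_mP_tf]_\alpha=\sup_{t>0}[\partial_mP_tf]_\alpha,\qquad \Omega=\sum_{m=1}^N\Omega_m .\tag{5}$$

Each $\Omega_m$ is a lower semicontinuous seminorm on $L^2$, with values in $[0,\infty]$. It equals $[\partial_mf]_\alpha$ on $\mathcal W$, and it vanishes exactly when $f$ does not depend on $y_m$. A bound $\langle g,h\rangle\le\theta\,\Omega_m(h)$ proved for $h\in\mathcal W$ extends to $h\in L^2$ by applying it to $P_th$.

The cost

$$J_\alpha(f)=\tfrac12\|f-f^*\|_2^2+\eta\,\Omega(f)\tag{6}$$

is strongly convex and has a unique minimizer $f_\alpha$ in $L^2$. For all $h\in L^2$,

$$J_\alpha(h)\ge J_\alpha(f_\alpha)+\tfrac12\|h-f_\alpha\|_2^2,\tag{7}$$

$$\eta\,\Omega(f_\alpha)-\eta\,\Omega(h)\le\langle f^*-f_\alpha,\,f_\alpha-h\rangle .\tag{8}$$

Taking $h=0$ and $h=2f_\alpha$ in (8) yields

$$\eta\,\Omega(f_\alpha)=\langle f^*-f_\alpha,f_\alpha\rangle .\tag{9}$$

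The proximal map $f^*\mapsto f_\alpha$ is nonexpansive, so $\Omega(f_\alpha)$ is continuous in $f^*\in L^2$. Since its summands are lower semicontinuous, each $\Omega_m(f_\alpha)$ is continuous in $f^*$ as well. We call

$$\mathcal S_\alpha=\{m:\Omega_m(f_\alpha)>0\}$$

the *learned neighborhood*. The next section justifies this name.

## III. The online algorithm and its limit

Let $\mathbf s(\mathbf y)$ collect the functions $\kappa(\mathbf y,\mathbf c)$ and $\partial\kappa(\mathbf y,\mathbf c)/\partial c_j$, for $\mathbf c\in\mathcal D$ and $j\le N$. The fitted function is $\boldsymbol\gamma^\top\mathbf s$. Put $\mathbf t_m=\partial_m\mathbf s$, and write $\mathbf s(i)$ and $\mathbf t_m(i)$ for the values at $\mathbf y(i)$. The algorithm of [1] is

$$\hat{\mathbf R}_m(i)=\alpha\hat{\mathbf R}_m(i-1)+(1-\alpha)\,\mathbf t_m(i)\mathbf t_m^\top(i),$$

$$\Delta_m(i)=\big(\hat{\boldsymbol\gamma}^\top(i)\hat{\mathbf R}_m(i)\hat{\boldsymbol\gamma}(i)\big)^{1/2},$$

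$$\hat{\boldsymbol\gamma}(i+1)=\hat{\boldsymbol\gamma}(i)+\mu\,\mathbf s(i)\big[y_n(i)-\mathbf s^\top(i)\hat{\boldsymbol\gamma}(i)\big]-\mu\eta\sum_{m=1}^N\frac{\hat{\mathbf R}_m(i)\hat{\boldsymbol\gamma}(i)}{\Delta_m(i)} .\tag{10}$$

A term with $\Delta_m(i)=0$ is omitted. The initial values are deterministic, with $\hat{\mathbf R}_m(0)$ positive semidefinite. Edges are read from the statistics $\Delta_m(i)$.

**Theorem 1.** *Assume A1–A2 and $0<\alpha<1$. Let $\boldsymbol\gamma_\alpha$ be the minimizer of $J_\alpha(\boldsymbol\gamma^\top\mathbf s)$.*

*(i) There is a constant $C$, independent of $\mu$, such that for all small enough $\mu$,*

$$\limsup_{i\to\infty}\mathbb E\|\hat{\boldsymbol\gamma}(i)-\boldsymbol\gamma_\alpha\|^2\le C\mu\log(1/\mu).$$

*The vector $\boldsymbol\gamma_\alpha$ differs from the nominal optimum $\boldsymbol\gamma_1$ unless both are zero.*

*(ii) Along any increasing sequence of dictionaries whose union is dense in a cube,*

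$$\lim_{\mathcal D}\ \limsup_{\mu\to0}\ \limsup_{i\to\infty}\ \big|\mathbb E\,\Delta_m(i)-\Omega_m(f_\alpha)\big|=0\qquad\text{for every }m.$$

*Proof.* See Appendix A. ∎

Thus $\mathcal S_\alpha$ is the set of nodes whose mean statistic stays positive once the effects of the step-size and of the dictionary have been removed.

## IV. Theoretical analysis

### A. Sparsity without forgetting

We begin with the nominal cost, which serves as a baseline.

**Theorem 2.** *Under A1, $\ |\mathcal S_1|\le\lambda_{\max}(\mathbf R_y)\operatorname{Var}(f^*)/\eta^2$.*

*Proof.* Let $f=f_1$ and $\mathcal S=\mathcal S_1\neq\emptyset$. Then $f\in\mathcal W$, and $f$ depends only on $\mathbf y_{\mathcal S}$. Put $\mathbf W=\operatorname{diag}(\eta/\|\partial_mf\|_2)_{m\in\mathcal S}$. Differentiating $J_1$ along a polynomial $h$ in $\mathbf y_{\mathcal S}$ gives

$$\langle f^*-f,h\rangle=\mathbb E\{\nabla f^\top\mathbf W\nabla h\}.$$

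Write $\mathbf y_{\mathcal S}=\mathbf L\boldsymbol\xi$ with $\boldsymbol\xi$ standard normal, rotated so that $\mathbf L^{-1}\mathbf W\mathbf L^{-\top}=\operatorname{diag}(\nu_j)$. Let $H_{\mathbf k}$ be the orthonormal Hermite polynomials in $\boldsymbol\xi$. The identity above reads $\langle f^*-f,H_{\mathbf k}\rangle=(\sum_j\nu_jk_j)\langle f,H_{\mathbf k}\rangle$. Since $(\sum_j\nu_jk_j)^2\ge\sum_j\nu_j^2k_j$, Bessel's inequality gives

$$\|f^*-f\|_2^2\ge\sum_j\nu_j^2\Big\|\frac{\partial f}{\partial\xi_j}\Big\|_2^2=\mathbb E\|\mathbf L^{-1}\mathbf W\nabla f\|^2\ge\frac{\eta^2|\mathcal S|}{\lambda_{\max}(\mathbf R_y)} .$$

Finally, $\|f^*-f\|_2^2\le2J_1(\mathbb Ef^*)=\operatorname{Var}(f^*)$. ∎

### B. The critical forgetting factor

From now on, A1 and A3 hold and $0<\alpha<1$. Define

$$B=b\sqrt{\pi/2},\qquad \eta_c=\frac{B}{c_\alpha}=b\,\sqrt{\frac\pi2\cdot\frac{1-\sqrt\alpha}{1+\sqrt\alpha}} .\tag{11}$$

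For $\eta<B$, the condition $\eta\ge\eta_c$ is equivalent to $\alpha\ge\alpha_c$, where

$$\alpha_c=\left(\frac{\pi b^2-2\eta^2}{\pi b^2+2\eta^2}\right)^2 .\tag{12}$$

For $\eta\ge B$, the condition holds for every $\alpha$.

**Theorem 3.** *Let $\mathbf R_y=\mathbf I$. There are absolute constants $c_0,C_0>0$ such that the following holds.*

*(i) If $\eta\ge\eta_c$, then for every $N$ and every $f^*$ satisfying A3,*

$$|\mathcal S_\alpha|\le C_0\operatorname{Var}(f^*)/\eta^2 .\tag{13}$$

*Moreover, $m\notin\mathcal S_\alpha$ whenever $f^*$ is within $L^2$ distance $c_0\eta$ of a function that does not depend on $y_m$.*

*(ii) If $\eta>\eta_c$, then also*

$$|\mathcal S_\alpha|\le\frac{\operatorname{Var}(f^*)}{\eta^2-\eta_c^2} .\tag{14}$$

*(iii) If $\eta<\eta_c$, there is a function $f^\circ$ of $y_1$ alone, bounded by $b$, with the following property. For every $N$ and $\varepsilon>0$, some $f^*$ satisfying A3 has*

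$$\mathbb P\{f^*\ne f^\circ\}\le\varepsilon\qquad\text{and}\qquad\mathcal S_\alpha=\{1,\dots,N\}.$$

The transition is discontinuous. The worst-case degree is $O(b^2/\eta^2)$ down to and including $\alpha_c$, and is unbounded immediately below it. Robustness is lost at the same point. For $\alpha\ge\alpha_c$, part (i) shows that no change of $f^*$ within $[-b,b]$, on an event of probability at most $(c_0\eta/2b)^2$, can bring in an irrelevant node. Numerically, $\eta/b=0.3$, $0.1$ and $0.01$ give $\alpha_c\approx0.795$, $0.975$ and $0.99975$.

For correlated inputs we use one more assumption.

- **A4)** The matrix $\mathbf Q=\mathbf R_y^{-1}$ has unit diagonal, and $\sum_{j\ne m}|Q_{mj}|\le\rho<1$ for all $m$.

**Theorem 4.** *Assume A4 and put $\eta_\rho=(1-\rho)^{5/2}\eta$.*

*(i) If $\eta_\rho>\eta_c$, then $|\mathcal S_\alpha|\le\operatorname{Var}(f^*)/(\eta_\rho^2-\eta_c^2)$.*

*(ii) If $(1+\rho)\eta<\eta_c$, the conclusion of Theorem 3(iii) holds, with $f^\circ$ depending on $\mathbf R_y$ only through $\operatorname{Var}(y_1)$.*

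Parts (ii) and (iii) of Theorem 3 are the case $\rho=0$ of Theorem 4. It therefore suffices to prove Theorem 4 and Theorem 3(i).

### C. Preliminary results

The four lemmas below are proved in Appendix B. The first one bounds the dual of the norm (2).

**Lemma 1.** *For bounded $v$ and $g\in L^2$,*

$$\mathbb E|vg|\le\big(\|v\|_2^2+\|v\|_\infty^2/c_\alpha^2\big)^{1/2}\,[g]_\alpha .$$

We apply it to solutions of Stein's equation.

**Lemma 2.** *Let $\xi$ be standard normal, let $F:\mathbb R\to[-b,b]$ be measurable, and put $s^2=\operatorname{Var}F(\xi)$. Define*

$$v(t)=\frac1{\varphi(t)}\int_t^\infty\big(F(x)-\mathbb EF(\xi)\big)\varphi(x)\,dx .$$

*(a) We have $|v|\le B$ and $\mathbb E\,v(\xi)^2\le s^2$. For $h$ in the Gaussian Sobolev space, $\operatorname{Cov}(F(\xi),h(\xi))=\mathbb E\{v(\xi)h'(\xi)\}$.*

*(b) There is an absolute constant $C_1\ge1$ such that $\mathbb P\{|v(\xi)|\ge(1-u)B\}\le C_1us^2/B^2$ for $0<u\le1/2$.*

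Part (b) says that $v$ is seldom close to its extreme value. For such functions, the term $\|v\|_2^2$ in Lemma 1 can be dropped entirely when it is small. This is what settles the case $\eta=\eta_c$.

**Lemma 3.** *Let $a:\mathbb R^N\to[0,1]$ and $p\le c_1(1-\alpha)$, where $c_1=1/15000$. Suppose that $\mathbb E\,a^2\le p$ and that $\mathbb P\{a\ge1-u\}\le pu$ for $0<u\le1/2$. Then $c_\alpha\mathbb E\{a|g|\}\le[g]_\alpha$ for all $g\in L^2$.*

The last lemma describes the effect of averaging out some of the nodes.

**Lemma 4.** *Assume A4, and let $\Omega(f)<\infty$. For every set of nodes $\mathcal U$ and every $j\in\mathcal U$,*

$$\Omega(\mathbb E_{\mathcal U}f)\le\Omega(f)-(1-\rho)\sum_{m\notin\mathcal U}\Omega_m(f),\tag{15}$$

$$\Omega_j(\mathbb E_{\mathcal U}f)\le\Omega_j(f)+\frac\rho{1-\rho}\max_{m\notin\mathcal U}\Omega_m(f),\tag{16}$$

*where an empty maximum is zero.*

### D. Analysis above the critical value

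We prove Theorem 4(i). Let $f=f_\alpha$, $\delta_m=\Omega_m(f)$ and $d=|\mathcal S_\alpha|\ge1$. Relabel the nodes so that $\delta_1\ge\dots\ge\delta_N$. Write $\mathbb E_k=\mathbb E_{\{1,\dots,k\}}$, and set

$$D_k=\mathbb E_kf^*-\mathbb E_{k-1}f^*,\qquad\theta_k=\big(\|D_k\|_2^2+\eta_c^2\big)^{1/2}.$$

The $D_k$ are orthogonal, so $\sum_k\|D_k\|_2^2=\operatorname{Var}(f^*)$.

Given $y_1,\dots,y_{k-1}$, the variable $y_k$ is Gaussian with variance at most $\lambda_{\max}(\mathbf R_y)\le1/(1-\rho)$. Apply Lemma 2(a) conditionally to $\mathbb E_kf^*$, which is bounded by $b$. This gives a function $v_k$ with

$$\|v_k\|_\infty\le(1-\rho)^{-1/2}B,\qquad\|v_k\|_2\le(1-\rho)^{-1/2}\|D_k\|_2,$$

such that $\langle D_k,h\rangle=\mathbb E\{v_k\partial_kh\}$ for every $h\in\mathcal W$ that depends only on $y_1,\dots,y_k$. By Lemma 1, inequality (16) and the ordering of the $\delta_m$,

$$\langle D_k,f\rangle=\langle D_k,\mathbb E_kf\rangle\le\frac{\theta_k\,\Omega_k(\mathbb E_kf)}{(1-\rho)^{1/2}}\le\frac{\theta_k\delta_k}{(1-\rho)^{3/2}} .\tag{17}$$

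Next, take $h=\mathbb E_{k-1}f$ in (8) and use (15). Since $\langle f,f-\mathbb E_{k-1}f\rangle\ge0$,

$$(1-\rho)\eta\sum_{m\ge k}\delta_m\le\langle f^*,f-\mathbb E_{k-1}f\rangle=\sum_{m\ge k}\langle D_m,f\rangle .$$

Together with (17), this shows that $T_k:=\sum_{m=k}^d(\theta_m-\eta_\rho)\delta_m\ge0$ for all $k\le d$. Summation by parts gives

$$\sum_{m=1}^d(\theta_m-\eta_\rho)=\frac{T_1}{\delta_1}+\sum_{k=2}^dT_k\Big(\frac1{\delta_k}-\frac1{\delta_{k-1}}\Big)\ge0 .$$

By the Cauchy–Schwarz inequality, $d\eta_\rho^2\le\sum_{m\le d}\theta_m^2\le\operatorname{Var}(f^*)+d\eta_c^2$, which is the claim. ∎

### E. Analysis at the critical value

We prove Theorem 3(i). Increasing $b$ preserves A3, so we may assume that $B=\eta c_\alpha$.

Let $f^*=\sum_{\mathcal A}f^*_{\mathcal A}$ be the Hoeffding decomposition. Its terms are orthogonal, and $\mathbb E_{\mathcal V}f^*=\sum_{\mathcal A\subseteq\mathcal V}f^*_{\mathcal A}$ for every $\mathcal V$. For a set $\mathcal U$ and $m\notin\mathcal U$, put

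$$g_m^{\mathcal U}=\sum_{\mathcal A\ni m}\frac{f^*_{\mathcal A}}{|\mathcal A\setminus\mathcal U|},\qquad\text{so that}\qquad\sum_{m\notin\mathcal U}g_m^{\mathcal U}=f^*-\mathbb E_{\mathcal U}f^* .\tag{18}$$

Order the nodes outside $\mathcal U$ uniformly at random. Let $\mathcal V$ consist of $\mathcal U$, the node $m$ and its predecessors. Let $F$ be the average of $\mathbb E_{\mathcal V}f^*$ over the order, so that $|F|\le b$. A set $\mathcal A\ni m$ lies in $\mathcal V$ with probability $1/|\mathcal A\setminus\mathcal U|$. Hence $g_m^{\mathcal U}$ equals $F$ minus its mean over $y_m$.

Apply Lemma 2 to $F$ in the variable $y_m$, and integrate over the other variables. We obtain a function $v$ with $\langle g_m^{\mathcal U},h\rangle=\mathbb E\{v\,\partial_mh\}$ for $h\in\mathcal W$. The function $a=|v|/B$ satisfies the moment and tail bounds of Lemma 3 with

$$p=C_1\|g_m^{\mathcal U}\|_2^2/B^2\le C_1(1-\alpha)\|g_m^{\mathcal U}\|_2^2/\eta^2,$$

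where we used $c_\alpha^2\ge1/(1-\alpha)$. With $c_0=\sqrt{c_1/C_1}$, Lemma 3 therefore gives

$$\|g_m^{\mathcal U}\|_2\le c_0\eta\quad\Longrightarrow\quad\langle g_m^{\mathcal U},h\rangle\le\eta\,\Omega_m(h)\ \text{ for all }h\in L^2 .\tag{19}$$

Now start from $\mathcal U=\emptyset$. As long as some $m\notin\mathcal U$ has $\|g_m^{\mathcal U}\|_2>c_0\eta$, add one such node to $\mathcal U$. Each time a node of $\mathcal A$ is added, $|\mathcal A\setminus\mathcal U|$ decreases by one. Summing $\|g_m^{\mathcal U}\|_2^2$ over the steps shows that the final set satisfies

$$|\mathcal U|\,c_0^2\eta^2\le\sum_{\mathcal A\ne\emptyset}\|f^*_{\mathcal A}\|_2^2\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}6\operatorname{Var}(f^*).$$

For this set and $f=f_\alpha$, relations (15), (8), (18) and (19) give

$$\eta\sum_{m\notin\mathcal U}\Omega_m(f)\le\langle f^*-f,f-\mathbb E_{\mathcal U}f\rangle\le\eta\sum_{m\notin\mathcal U}\Omega_m(f)-\|f-\mathbb E_{\mathcal U}f\|_2^2 .$$

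Thus $f=\mathbb E_{\mathcal U}f$ and $\mathcal S_\alpha\subseteq\mathcal U$. This proves (13) with $C_0=\pi^2/(6c_0^2)$.

Finally, at every step $\|g_m^{\mathcal U}\|_2^2\le\sum_{\mathcal A\ni m}\|f^*_{\mathcal A}\|_2^2$. The right side is the squared distance from $f^*$ to the functions that do not depend on $y_m$. If this distance is at most $c_0\eta$, node $m$ is never added. ∎

### F. Analysis below the critical value

We prove Theorem 4(ii), so assume that $(1+\rho)\eta c_\alpha<B$. The idea is to use $y_1$ as a switch that activates each other node on a short interval. The main point is that operating this switch costs nothing to first order.

Let $\mathrm{TV}_1$ be the functional $\Omega_1$ built on $\|\cdot\|_1$ in place of $[\cdot]_\alpha$. By (3), $\mathrm{TV}_1\le\Omega_1\le c_\alpha\mathrm{TV}_1$. We shall arrange that the minimizer $f$ satisfies

$$\Omega_1(f)<c_\alpha\mathrm{TV}_1(f).\tag{20}$$

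*Step 1: the one-neighbor model.* Put $\sigma_1^2=\operatorname{Var}(y_1)\ge1$, $\xi=y_1/\sigma_1$ and $\lambda=\eta c_\alpha/\sigma_1<B$. The Mills ratio $M(t)=\Phi(-t)/\varphi(t)$ is decreasing, with $M(0)=\sqrt{\pi/2}$ and $M'=tM-1$. For $r>0$, let

$$u(t)=\min\{1,M(|t|)/M(r)\},\qquad w(t)=\max\{-r,\min\{t,r\}\},$$

$$f^\circ=w(\xi)+\lambda\big(\xi u(\xi)-u'(\xi)\big).$$

The function $tu-u'$ equals $t$ for $|t|<r$ and $\operatorname{sign}(t)/M(r)$ for $|t|>r$. Since $\lambda/M(0)<b$, we can fix $r$ so small that $|f^\circ|\le b$.

For $h\in\mathcal W$ depending only on $y_1$, integration by parts gives

$$\langle f^\circ-w(\xi),h\rangle=\eta c_\alpha\mathbb E\{u(\xi)\partial_1h\}\le\eta c_\alpha\mathrm{TV}_1(h),$$

with equality at $h=w(\xi)$. Hence $w(\xi)$ is the unique minimizer of $\frac12\|h-f^\circ\|_2^2+\eta c_\alpha\mathrm{TV}_1(h)$ among functions of $y_1$.

By (15), the minimizer $f$ of $J_\alpha$ with target $f^\circ$ also depends only on $y_1$. Suppose that it violated (20). The total variation cost would then agree with $J_\alpha$ at $f$ and dominate it on all functions of $y_1$. This would force $f=w(\xi)$. But $w(\xi)$ satisfies (20), by the strict inequality noted after (3). So $f$ satisfies (20).

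*Step 2: the rare alteration.* Let $z_m=(\mathbf Q\mathbf y)_m$. This variable is standard normal and independent of $(y_j)_{j\ne m}$. Choose disjoint open intervals $I_2,\dots,I_N$, and set

$$f^*=b\operatorname{sign}(z_m)\ \text{ if }y_1\in I_m,\qquad f^*=f^\circ\ \text{ otherwise.}$$

The minimizer and the value of $\Omega_1$ at it are continuous in the target, and $\mathrm{TV}_1$ is lower semicontinuous. For short enough intervals, therefore, $\mathbb P\{f^*\ne f^\circ\}\le\varepsilon$ and the new minimizer still satisfies (20). From now on $f$ denotes this minimizer. By (20), $1\in\mathcal S_\alpha$.

*Step 3: a consequence of (20).* Let $g_t=\partial_1P_tf$. We claim that there are $\tau\in(0,1)$ and a sequence $t\downarrow0$ along which

$$\mathbb P\{|g_t|>\tau\}\ge\tau .\tag{21}$$

Otherwise $g_t\to0$ in probability. Since $g_t$ is bounded in $L^1$, this implies $\mathbb E|g_t|^{1/2}\to0$. Applying $\sqrt{x^2+x'^2}\ge x+x'-\sqrt{xx'}$, valid for $x,x'\ge0$, to (4) gives

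$$(1-\beta)[g_t]_\alpha\ge\sqrt{1-\alpha}\,\|g_t\|_1-[g_t]_\alpha^{1/2}\,\mathbb E|g_t|^{1/2}.$$

Letting $t\downarrow0$ contradicts (20).

*Step 4: every node is selected.* Suppose that $f$ does not depend on $y_m$ for some $m\ge2$. Take a smooth $\chi\ge0$ with compact support in $I_m$ and $\mathbb E\chi(y_1)=1$. Put $\psi(z)=\tanh(Lz)$ with $L>0$, and $h=\chi(y_1)\psi(z_m)$. Then

$$\langle f,h\rangle=0,\qquad\langle f^*,h\rangle=b\,\mathbb E|\psi(z_m)|,$$

$$\partial_jh=Q_{mj}\,\chi(y_1)\psi'(z_m)+\mathbf 1_{\{j=1\}}\,q,\qquad q=\chi'(y_1)\psi(z_m).$$

Changing the sign of $z_m$ while keeping $(y_j)_{j\neq m}$ fixed preserves the law of $\mathbf y$. It fixes $g_t$ and changes the sign of $q$. Hence $[g_t+\delta q]_\alpha=[g_t-\delta q]_\alpha$ for $\delta>0$. The parallelogram law for the weighted sum in (2) then gives

$$[g_t+\delta q]_\alpha-[g_t]_\alpha\le\mathbb E\Big\{\sqrt{X(g_t)^2+\delta^2\|q\|_\infty^2}-X(g_t)\Big\}.$$

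By (21), for each $\ell\ge1$ we have $X(g_t)\ge\tau\sqrt{1-\alpha}\,\beta^\ell$ with probability at least $1-(1-\tau)^\ell$. The right side is thus at most $\delta\|q\|_\infty(1-\tau)^\ell+C_\ell\delta^2$, with $C_\ell$ independent of $t$. As $\ell$ is arbitrary, it is $o(\delta)$ uniformly along the sequence.

Apply the triangle inequality and (3) to the derivatives of $P_tf+\delta h$, and let $t\downarrow0$ along the sequence. Lower semicontinuity yields

$$\Omega(f+\delta h)\le\Omega(f)+\delta(1+\rho)c_\alpha\mathbb E\psi'(z_m)+o(\delta).$$

Optimality of $f$ now requires

$$b\,\mathbb E|\psi(z_m)|\le(1+\rho)\eta c_\alpha\,\mathbb E\psi'(z_m).$$

As $L\to\infty$, we have $\mathbb E|\psi(z_m)|\to1$ and $\mathbb E\psi'(z_m)=\mathbb E\{z_m\psi(z_m)\}\to\sqrt{2/\pi}$. We obtain $B\le(1+\rho)\eta c_\alpha$, a contradiction. ∎

Since each $\Omega_m(f_\alpha)$ is continuous in $f^*$, the complete neighborhood persists on an open set of targets. This set contains smooth functions bounded by $b$, so the effect is not caused by discontinuities in $f^*$.

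## V. Examples

Both examples use $\mathbf R_y=\mathbf I$ and a zero-mean target that is symmetric in the nodes. By uniqueness, the minimizer is symmetric too. Either it is zero, or all $N$ nodes are selected.

### A. Sharpness of the degree bounds

If $f_\alpha=0$, then (8) with $h=\sum_my_m$ gives $\langle f^*,h\rangle\le\eta N$.

For $f^*=b\operatorname{sign}(\sum_my_m)$, the left side equals $b\sqrt{2N/\pi}$. All nodes are therefore selected, for every $\alpha$, whenever $N<2b^2/(\pi\eta^2)$. Together with (13), this shows that for small $\eta/b$ the worst-case degree is of order exactly $b^2/\eta^2$ throughout $[\alpha_c,1]$.

For $f^*=\theta\sum_my_m$ with $\theta>\eta$, all nodes are selected and $\operatorname{Var}(f^*)=N\theta^2$. Letting $\theta\downarrow\eta$ shows that the constant in Theorem 2 cannot be improved.

### B. A large effect on the fitted function

The extra links built in Section IV-F are weak. The next example shows that the links retained through forgetting can together carry almost all of the signal. Let

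$$f^*=b\operatorname{sign}\big(\max_my_m-t\big),\qquad\Phi(t)^N=\tfrac12 .$$

If $N>b^2/\eta^2$, Theorem 2 and symmetry give $f_1=0$.

On the other hand, $f^*=b-2b\prod_m\mathbf 1_{\{y_m\le t\}}$. Smoothing the indicators and using (3) gives $\Omega(f^*)\le2bc_\alpha N\varphi(t)$. We have $N\Phi(-t)\le\log2$, and standard Gaussian tail bounds give $\varphi(t)\le(1+t)\Phi(-t)$ and $0\le t\le\sqrt{2\log N}$. By (7),

$$\|f_\alpha-f^*\|_2^2\le\eta\,\Omega(f^*)\le2b^2\big(1+\sqrt{2\log N}\big)\,\frac{\eta}{\eta_c} .$$

Fix any $\alpha\in(0,1)$, take $N=\lfloor b^2/\eta^2\rfloor+1$, and let $\eta\to0$. The nominal cost selects no node and explains none of the variance. The cost minimized by the algorithm eventually selects every node, and the fraction of $\operatorname{Var}(f^*)$ that it explains tends to one.

## VI. Conclusion

The forgetting factor determines which penalty the online algorithm minimizes. For white Gaussian inputs, this penalty bounds the degree uniformly in the network size if and only if $\alpha\ge\alpha_c$. The same threshold decides whether arbitrarily rare events can create links. The two tuning parameters are therefore tied: to keep these guarantees, dividing a small $\eta$ by ten requires about a hundred times more memory.

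These results concern the exact support in the limit described by Theorem 1. A fixed positive threshold $\tau$ on the limiting statistics hides weak links: by (9), at most $b^2/(4\eta\tau)$ nodes pass it, for any $\alpha$. The constants $c_0$ and $C_0$ have not been optimized. For correlated inputs we have located the transition only under A4 and up to the factors in Theorem 4. Its exact position for a general covariance remains open.

## References

[1] M. Moscu, R. A. Borsoi, C. Richard and J.-C. M. Bermudez, "Graph topology inference with derivative-reproducing property in RKHS: algorithm and convergence analysis," arXiv:2104.13687, 2021.

[2] M. Moscu, R. Borsoi and C. Richard, "Online kernel-based graph topology identification with partial-derivative-imposed sparsity," in *Proc. EUSIPCO*, 2020.

[3] L. Rosasco, S. Villa, S. Mosci, M. Santoro and A. Verri, "Nonparametric sparsity and regularization," *J. Mach. Learn. Res.*, vol. 14, 2013.

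[4] M. Gregorová, A. Kalousis and S. Marchand-Maillet, "Structured nonlinear variable selection," arXiv:1805.06258, 2018.

[5] X. He, J. Wang and S. Lv, "Efficient kernel-based variable selection with sparsistency," arXiv:1802.09246, 2018.

[6] P. J. Bickel, Y. Ritov and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, vol. 37, 2009.

[7] B. Zaman, L. M. Lopez Ramos, D. Romero and B. Beferull-Lozano, "Online topology identification from vector autoregressive time series," arXiv:1904.01864, 2019.

[8] M. Wang, E. X. Fang and H. Liu, "Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions," *Math. Program.*, vol. 161, 2017.

[9] D. Levy, Y. Carmon, J. C. Duchi and A. Sidford, "Large-scale methods for distributionally robust optimization," arXiv:2010.05893, 2020.

[10] J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan, "Ergodic mirror descent," *SIAM J. Optim.*, vol. 22, 2012.

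[11] N. Keller, E. Mossel and A. Sen, "Geometric influences," *Ann. Probab.*, vol. 40, 2012.

[12] W. B. Johnson and G. Schechtman, "Sums of independent random variables in rearrangement invariant function spaces," *Ann. Probab.*, vol. 17, 1989.

[13] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[14] N. Meinshausen and P. Bühlmann, "High-dimensional graphs and variable selection with the Lasso," *Ann. Statist.*, vol. 34, 2006.

[15] A. B. Owen, "Sobol' indices and Shapley value," *SIAM/ASA J. Uncertain. Quantif.*, vol. 2, 2014.

[16] C. Jones, "A noisy-influence regularity lemma for Boolean functions," arXiv:1610.06950, 2016.

## Appendix A. Proof of Theorem 1

Up to a common Gaussian factor, the entries of $\mathbf s$ attached to a center $\mathbf c$ are linearly independent affine functions times $\exp(\mathbf c^\top\mathbf y/\sigma^2)$. The centers are distinct, so all entries of $\mathbf s$ are linearly independent. Hence $\mathbf R_{ss}=\mathbb E\{\mathbf s\mathbf s^\top\}$ has least eigenvalue $\lambda>0$, and $\boldsymbol\gamma_\alpha$ is unique. Below, $C$ denotes constants independent of $\mu$, $i$ and $\ell$.

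*Part (i).* Put

$$\omega_i(\boldsymbol\gamma)=\sum_m\big(\boldsymbol\gamma^\top\hat{\mathbf R}_m(i)\boldsymbol\gamma\big)^{1/2},\qquad\omega(\boldsymbol\gamma)=\Omega(\boldsymbol\gamma^\top\mathbf s).$$

Since the $\mathbf t_m$ are bounded, these seminorms have a common deterministic Lipschitz constant. The last sum in (10) is a subgradient of $\omega_i$ at $\hat{\boldsymbol\gamma}(i)$. With $\mathbf r=\mathbb E\{\mathbf s\,y_n\}$, optimality of $\boldsymbol\gamma_\alpha$ gives

$$(\mathbf R_{ss}\boldsymbol\gamma_\alpha-\mathbf r)^\top(\boldsymbol\gamma-\boldsymbol\gamma_\alpha)+\eta\,\omega(\boldsymbol\gamma)-\eta\,\omega(\boldsymbol\gamma_\alpha)\ge0\qquad\text{for all }\boldsymbol\gamma.$$

Let $e_i=\mathbb E\|\hat{\boldsymbol\gamma}(i)-\boldsymbol\gamma_\alpha\|^2$. The $i$-th sample is independent of $\hat{\boldsymbol\gamma}(i)$, and $\mathbf s$ is bounded. Expanding the square and using the subgradient and optimality inequalities, we get

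$$e_{i+1}\le(1-2\mu\lambda)e_i+2\mu\eta\,\epsilon_i+C\mu^2(1+e_i),\tag{22}$$

where

$$\epsilon_i=\mathbb E\big\{(\omega-\omega_i)(\hat{\boldsymbol\gamma}(i))-(\omega-\omega_i)(\boldsymbol\gamma_\alpha)\big\}.$$

The Lipschitz property gives $|\epsilon_i|\le C\sqrt{e_i}$. For small $\mu$, (22) then yields $\limsup_i e_i\le C$. Consequently $\mathbb E\|\hat{\boldsymbol\gamma}(i+1)-\hat{\boldsymbol\gamma}(i)\|\le C\mu$ for large $i$.

Define $\omega_{i,\ell}$ like $\omega_i$, keeping in each $\hat{\mathbf R}_m(i)$ only the terms from the last $\ell$ samples. For every $\boldsymbol\gamma$,

$$|\omega_i(\boldsymbol\gamma)-\omega_{i,\ell}(\boldsymbol\gamma)|\le C\beta^\ell\|\boldsymbol\gamma\|,\qquad|\omega(\boldsymbol\gamma)-\mathbb E\,\omega_{i,\ell}(\boldsymbol\gamma)|\le C\beta^\ell\|\boldsymbol\gamma\| .$$

The random function $\omega_{i,\ell}$ is independent of $\hat{\boldsymbol\gamma}(i-\ell)$. Replacing $\hat{\boldsymbol\gamma}(i)$ by $\hat{\boldsymbol\gamma}(i-\ell)$ in $\epsilon_i$ costs at most $C\mu\ell$. Therefore $|\epsilon_i|\le C(\mu\ell+\beta^\ell)$ for large $i$. Choosing $\ell=\lceil\log\mu/\log\beta\rceil$ and returning to (22) proves the bound.

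Suppose now that $\boldsymbol\gamma_\alpha=\boldsymbol\gamma_1$, and let $f=\boldsymbol\gamma_1^\top\mathbf s$. Identity (9) also holds for minimizers over a subspace. It gives $\sum_m[\partial_mf]_\alpha=\sum_m\|\partial_mf\|_2$. Equality in Jensen's inequality forces each $X(\partial_mf)$, and hence each $|\partial_mf|$, to be constant. Since $f$ and its derivatives vanish at infinity, $f=0$.

*Part (ii).* For a fixed dictionary, $\mathbb E(\boldsymbol\gamma_\alpha^\top\hat{\mathbf R}_m(i)\boldsymbol\gamma_\alpha)^{1/2}$ tends to $\Omega_m(\boldsymbol\gamma_\alpha^\top\mathbf s)$ as $i\to\infty$. It differs from $\mathbb E\Delta_m(i)$ by at most $C\sqrt{e_i}$. By part (i), it remains to show that $\Omega_m(\boldsymbol\gamma_\alpha^\top\mathbf s)\to\Omega_m(f_\alpha)$ as the dictionary grows.

We first check that the kernel functions span a dense subspace of $\mathcal W$. Let $h\in\mathcal W$ be orthogonal to all of them in $\mathcal W$, and let $p_y$ be the density of $\mathbf y$. Consider the distribution $T=hp_y-\operatorname{div}(p_y\nabla h)$. Its convolution with $\kappa(\cdot,\mathbf 0)$ is real analytic and vanishes on a cube, hence everywhere. Taking Fourier transforms gives $T=0$. Thus $h$ is orthogonal to the dense subspace $C_c^\infty$, and $h=0$.

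The cost $J_\alpha$ is continuous on $\mathcal W$, and $J_\alpha(P_tf_\alpha)\to J_\alpha(f_\alpha)$ as $t\downarrow0$. It follows that $J_\alpha(\boldsymbol\gamma_\alpha^\top\mathbf s)\to J_\alpha(f_\alpha)$. By (7), $\boldsymbol\gamma_\alpha^\top\mathbf s\to f_\alpha$ in $L^2$, so the total penalty converges. Each $\Omega_m$ is lower semicontinuous, so each of them converges. ∎

## Appendix B. Proofs of Lemmas 1–4

*Proof of Lemma 1.* Let $V=\|v\|_\infty>0$, $\theta=(\|v\|_2^2+V^2/c_\alpha^2)^{1/2}$ and $z=c_\alpha\theta\ge V$. Put $\lambda=(z+V^2/z)/2$. Then $\lambda\ge V$ and $\lambda+\sqrt{\lambda^2-V^2}=z$, so $\sqrt{\lambda^2-v^2}\ge\lambda-v^2/z$. By (4) and the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$\sqrt{1-\alpha}\,|v(\mathbf x_0)g(\mathbf x_0)|+\beta\sqrt{\lambda^2-v(\mathbf x_0)^2}\;X'\le\lambda X(g).$$

Take expectations, using the independence of $X'$ and $\mathbf x_0$ and the bound $\beta/\sqrt{1-\alpha}\le c_\alpha/2$. This gives

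$$\mathbb E|vg|\le\Big(\frac\lambda{c_\alpha}+\frac{c_\alpha\|v\|_2^2}{2z}\Big)[g]_\alpha=\theta\,[g]_\alpha .\qquad∎$$

*Proof of Lemma 2.* Write $v(t)=\mathbb E\{F(\xi)K_t(\xi)\}$ with $K_t(x)=(\mathbf 1_{\{x>t\}}-\Phi(-t))/\varphi(t)$.

A standard planar Gaussian vector leaves the square $[-|t|,|t|]^2$ with probability $4\Phi(t)\Phi(-t)$. It leaves the inscribed disc with the larger probability $e^{-t^2/2}$. Together with $\Phi(-|t|)\le\varphi(t)/|t|$, this gives

$$\mathbb E|K_t(\xi)|=\frac{2\Phi(t)\Phi(-t)}{\varphi(t)}\le\min\Big\{\sqrt{\frac\pi2},\frac2{|t|}\Big\}.\tag{23}$$

Hence $|v|\le B$. The covariance identity is an integration by parts. Applying it with $h'=v$ and using the Gaussian Poincaré inequality $\operatorname{Var}h(\xi)\le\mathbb E\,h'(\xi)^2$ gives $\mathbb E\,v^2\le s^2$. This proves (a).

For (b), let $\mathcal T=\{t:|v(t)|\ge(1-u)B\}$, which we may assume nonempty. By (23), $\mathcal T\subset[-4,4]$. There is an absolute constant $c>0$ such that $c\le|K_t(x)|\le1/c$ for all $|t|\le4$ and all $x$. Since $K_t(\xi)$ has mean zero, any $t\in\mathcal T$ gives $B/2\le|v(t)|\le s/c$.

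Let $t<t'$ be points of $\mathcal T$ at which $v$ has the same sign. The functions $K_t$ and $K_{t'}$ have opposite signs on $(t,t']$, so

$$2(1-u)B\le b\,\mathbb E|K_t(\xi)+K_{t'}(\xi)|\le2B-2bc\,\mathbb P\{t<\xi\le t'\}.$$

Each of the two sign classes in $\mathcal T$ therefore has Gaussian measure at most $u\sqrt{\pi/2}/c$. Thus $\mathbb P\{\xi\in\mathcal T\}\le3u/c\le12us^2/(c^3B^2)$. ∎

*Proof of Lemma 3.* The hypothesis implies that $a<1$ almost surely. Put

$$G=\frac{30a}{(1-a)^2},\qquad Z^2=\sum_{k\ge0}\alpha^kG(\mathbf x_k)^2 .$$

On $\{a\le1/2\}$ we have $G\le120a$. Also, $\mathbb P\{G>x,\ a>1/2\}\le p\sqrt{30/x}$ for all $x>0$. Integrating this tail gives

$$\mathbb E\min\{G^2/x^2,1\}\le14400\,p/x^2+\tfrac43\,p\sqrt{30/x}.$$

Take $x=t\beta^{-k}$ and sum over $k$, using $\sum_k\alpha^{k/4}\le4/(1-\alpha)$. For $t\ge1$, we obtain

$$\mathbb P\{Z>t\}\le\sum_k\mathbb E\min\{\alpha^kG^2/t^2,1\}\le\frac{15000\,p}{1-\alpha}\,t^{-1/2}\le t^{-1/2}.$$

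So $Z$ is stochastically dominated by $U^{-2}$, where $U$ is uniform on $(0,1)$.

By the Cauchy–Schwarz inequality, with $0/0=0$,

$$X(g)\ge\sqrt{1-\alpha}\sum_k\beta^k|g(\mathbf x_k)|\,\frac{\beta^kG(\mathbf x_k)}{Z}.$$

The sum defining $Z^2$, with its $k$-th term removed, is independent of $\mathbf x_k$ and stochastically dominated by $U^{-4}$. With the increasing function $\Psi(x)=\mathbb E\{x/\sqrt{x^2+U^{-4}}\}$, we therefore have

$$[g]_\alpha\ge c_\alpha\,\mathbb E\Big\{|g|\sum_k(\beta^k-\beta^{k+1})\Psi(\beta^kG)\Big\}\ge c_\alpha\,\mathbb E\Big\{|g|\int_0^1\Psi(xG)\,dx\Big\}.$$

It remains to show that the inner integral is at least $a$. This is clear if $G=0$. For a fixed value $G>0$, the integral equals

$$\mathbb E\frac{G}{\sqrt{G^2+U^{-4}}+U^{-2}}\ \ge\ \int_0^1\frac{Gx^2}{Gx^2+2}\,dx\ \ge\ \max\Big\{\frac{G}{3(G+2)},\ 1-\frac\pi{\sqrt{2G}}\Big\}.$$

If $a\le1/6$, then $G\ge30a$ makes the first entry at least $10a/7$. If $a\ge1/6$, then $2G\ge10/(1-a)^2$, and the second entry is at least $a$ because $\pi^2<10$. ∎

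*Proof of Lemma 4.* Let $\mathcal T$ be the complement of $\mathcal U$. Write $\mathbf y_{\mathcal T}=\mathbf H\mathbf y_{\mathcal U}+\mathbf e$, where $\mathbf H=-\mathbf Q_{\mathcal{TT}}^{-1}\mathbf Q_{\mathcal{TU}}$ and $\mathbf e$ is independent of $\mathbf y_{\mathcal U}$.

The symmetric matrix $\mathbf C=\mathbf I-\mathbf Q$ has absolute row and column sums at most $\rho$, and $\mathbf H=\mathbf C_{\mathcal{TU}}+\mathbf C_{\mathcal{TT}}\mathbf H$. The largest absolute row sum $x$ of $\mathbf H$ thus satisfies $x\le\rho\max\{1,x\}$, so $x\le\rho$. The largest absolute column sum $x'$ satisfies $x'\le\rho+\rho x'$, so $x'\le\rho/(1-\rho)$.

For $f\in\mathcal W$ and $j\in\mathcal U$, the chain rule gives

$$\partial_j\mathbb E_{\mathcal U}f=\mathbb E_{\mathcal U}\Big\{\partial_jf+\sum_{m\in\mathcal T}H_{mj}\partial_mf\Big\}.$$

Since $\mathbb E_{\mathcal U}$ does not increase $[\cdot]_\alpha$,

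$$\Omega_j(\mathbb E_{\mathcal U}f)\le\Omega_j(f)+\sum_{m\in\mathcal T}|H_{mj}|\,\Omega_m(f).$$

For general $f$, apply this to $P_tf$ and use lower semicontinuity. Summing over $j$ with the row bound gives (15), and the column bound gives (16). ∎
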